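# Exact Smoothing in Linear Time using a Simulator Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smoothing for state-space models whose latent process can be simulated but whose transition probabilities cannot be evaluated. The best available guarantees for unbiased methods in this setting require of order $T^2$ simulations for $T$ observations. We show that, under standard mixing conditions, the smoothing distribution of a discrete-state model can be sampled exactly in linear time. The expected number of simulations is at most a constant times the expected number of bits needed to write the path down. For $K$ states the cost is $O(T\min\{T,\log K\})$, and countable state spaces need no truncation. We prove a matching lower bound for all unbiased smoothers with bounded moments of some order greater than two. The quadratic cost of coupled Particle Independent Metropolis–Hastings (PIMH) is thus optimal in the worst case on continuous state spaces, and avoidable when states have short descriptions.

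## 1 Introduction

### 1.1 Simulator-defined models, problem statement and review

Let $(X_t)_{t\ge1}$ be a Markov chain on a standard Borel space $\mathsf X$, with transition kernels $f_t(x,\mathrm dx')$. The initial law $f_1(x,\cdot)$ does not depend on $x$. Observations $y_{1:T}$ are fixed, and $G_t(x)\in[0,1]$ is proportional to the density of $y_t$ given $X_t=x$. The smoothing distribution is
$$\pi(\mathrm dx_{1:T})\propto\prod_{t=1}^T f_t(x_{t-1},\mathrm dx_t)\,G_t(x_t).$$
An algorithm may evaluate $G_t$ and use auxiliary randomness. It accesses the dynamics only through *calls*: it chooses $(t,x)$ and receives a fresh draw from $f_t(x,\cdot)$. Its *cost* is the expected number of calls. Stochastic kinetic models simulated by Gillespie's method are a typical example of this form of access.

Middleton, Deligiannidis, Doucet and Jacob [18] obtain unbiased estimators of smoothing expectations in this setting by coupling two PIMH chains [4]. They argue that the number of particles should grow linearly with $T$, for a cost of order $T^2$. The perfect sampler of [17] also costs $O(T^2)$, given suitable approximations of the normalizing constants.

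Faster methods use more than a simulator. The coupled conditional backward sampling particle filter costs $O(T\log T)$ under strong mixing, but evaluates the transition density [15]. On finite spaces, the forward–backward recursions and the perfect sampler of [22] use the transition matrix. The smoothers of [14] and [7] for intractable densities require the user to couple the dynamics. A lower bound for approximate sampling is proved in [12], for the restricted class of myopic particle methods.

We determine the cost of unbiased smoothing from a simulator alone. Over mixing models with $K\in[2,\infty]$ states it is
$$\Theta\big(T\min\{T,\log K\}\big).$$
The upper bound (Theorem 7) is attained by an exact sampler, which adapts to the description lengths of the states it meets. The lower bound (Theorem 8) covers exact samplers and also signed estimators such as those of [18].

The sampler starts from the fixed-lag idea [21]: draw one block of the path while looking one block ahead. It then removes the truncation error with an accept–reject test. This test detects regenerations of the chain by waiting for the simulator to repeat a state, which can take of order $K$ draws. That work is needed with a probability exponentially small in the block length, so blocks of length $O(\log K)$ suffice. Rarely invoked recursions and rarely invoked expensive corrections were used for perfect sampling in [2] and [11], where the probabilities defining the model can be computed.

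Section 2 presents the sampler and Section 3 analyzes its cost and optimality.

### 1.2 Mixing conditions and description lengths

Write $Q_t(x,\mathrm dx')=f_t(x,\mathrm dx')G_t(x')$ and $Q_{s,t}=Q_{s+1}\cdots Q_t$. Let $\beta_{s,t}(x)=Q_{s,t}(x,\mathsf X)$, with $\beta_{t,t}=1$. Thus $\beta_{s,t}(x)$ is proportional to $p(y_{s+1:t}\mid X_s=x)$. The algorithm is given integers $\kappa\ge2$ and $m\ge1$ and a reference state $o$ satisfying the following assumptions. We set $x_0=o$.

**Assumption 1.** For all $0\le s<t\le T$ and all $x,x'$, we have $\beta_{t-1,t}(x)\ge1/\kappa$ and $\beta_{s,t}(x)\le\kappa\,\beta_{s,t}(x')$.

**Assumption 2.** For all $0\le s\le T-m$ and all $x$, we have $Q_{s,s+m}(x,\cdot)\ge\kappa^{-1}Q_{s,s+m}(o,\cdot)$.

Both follow from the usual strong mixing conditions [8, 15]. For instance, suppose that $G_t\ge g>0$ and that the $m$-step laws of the latent chain from any two states are within a factor 2 of each other. Then any integer $\kappa\ge2g^{-m}$ will do.

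A *length function* is a known measurable map $\ell:\mathsf X\to\{1,2,\dots\}\cup\{\infty\}$ such that, for every integer $n$, at most $2^n$ states have $\ell(x)\le n$. Three examples are:

- $\ell=\lceil\log_2K\rceil$ on a space with $K$ points;
- $\ell(x)=\sum_{i=1}^d\big(1+2\lfloor\log_2(1+x_i)\rfloor\big)$ for a vector of $d$ counts, which is the length of a prefix code;
- $\ell=\infty$ on a continuous space.

Throughout, $C$ denotes a constant that is at most polynomial in $\kappa$ and $m$, depends on nothing else, and may change from line to line. Costs of nested procedures are added using Wald's identity. This is valid because each subroutine uses fresh randomness and the decision to run it is made beforehand.

### 1.3 Bernoulli factories

A $p$-coin is a source of independent Bernoulli$(p)$ variables, with $p$ unknown. We use the following result of Huber [13, Theorem 1]. Given $c>1$ and $\varepsilon\in(0,1)$ such that $cp\le1-\varepsilon$, a $cp$-coin can be flipped using on average at most $9.5c/\varepsilon$ flips of a $p$-coin. The consequences below are standard [19, 9]; Appendix A.1 gives the proofs.

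**Lemma 3.** *Given a $p$-coin and a $p'$-coin, one can flip:*

*(a) a $(p+p')$-coin with at most $19/\varepsilon$ flips on average, if $p+p'\le1-\varepsilon$;*

*(b) a $(p-p')$-coin with at most $19/\varepsilon$ flips on average, if $p-p'\ge\varepsilon$;*

*(c) a $p/(1-p)$-coin with at most $114$ flips on average, if $p/(1-p)\le1/2$;*

*(d) a $cp/(cp+p')$-coin with $(1+c)/(cp+p')$ flips on average, for known $c>0$, if $p'>0$.*

## 2 Methodology

### 2.1 Exact sampling on a window

We first need an exact sampler for short stretches of time that requires no knowledge of normalizing constants. Its initial state may carry a label $e$, which has no effect on the dynamics.

**Proposition 4.** *Let Assumption 1 hold, let $0\le s<t\le T$, and let $\nu$ be a law on labelled states from which we can sample. One can draw exactly from the law proportional to*
$$\nu(\mathrm de,\mathrm dx_s)\prod_{u=s+1}^tQ_u(x_{u-1},\mathrm dx_u)$$
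*using on average $O(\kappa^4(t-s)^2)$ calls and draws from $\nu$.*

We call this the *window sampler*. It is constructed in Appendix A.2.

### 2.2 Blocks and regeneration

Put $b=1/(2\kappa^3)$ and $\gamma=b/4$. Let $k_0\le C$ be a power of two, to be fixed in Section 3.1. Let $n$ be the smallest power of two with $n\ge k_0$ and $nm\ge T$.

We extend the horizon to $\bar T=nm$ by appending steps of weight 1 that all lead to a new state of length 1. This preserves both assumptions and the law of $X_{1:T}$. The times $m,2m,\dots,nm$ are called *checkpoints*.

For $1\le i\le n$ and $t\ge im$, write $s=(i-1)m$ and define
$$\zeta_i=\frac{Q_{s,im}(o,\cdot)}{\beta_{s,im}(o)},\qquad P_i^t(x,\mathrm dz)=\frac{Q_{s,im}(x,\mathrm dz)\,\beta_{im,t}(z)}{\beta_{s,t}(x)}.$$
The kernel $P_i^t$ is the transition between consecutive checkpoints given $y_{1:t}$. Assumption 1 gives
$$\beta_{s,t}(x)\le\kappa\,\beta_{s,im}(x)\,\beta_{im,t}(z)\le\kappa^2\beta_{s,im}(o)\,\beta_{im,t}(z).$$
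Together with Assumption 2, this yields
$$P_i^t(x,\cdot)\ge\kappa^{-3}\zeta_i=2b\,\zeta_i. \tag{1}$$

Let $A_k=\{x:\ell(x)\le\gamma k\}$, so that $|A_k|\le2^{\gamma k}+1$. Block sizes are chosen from a pilot sample.

> **Algorithm 1: Choice of blocks**
>
> 1. Draw $Z_i\sim\zeta_i$ independently for $i=1,\dots,n$, using the window sampler.
> 2. Call a dyadic interval $I\subseteq\{1,\dots,n\}$ of size $k$ *good* if $Z_i\in A_k$ for at least $k/2$ indices $i\in I$. Otherwise call it *bad*.
> 3. Starting from $\{1,\dots,n\}$, halve any interval that has size greater than $k_0$ and two good halves. Stop when there is none.

Denote the resulting intervals by $I_1,\dots,I_r$ from left to right, and their sizes by $k_1,\dots,k_r$. Block $j$ is the time interval $(t_{j-1},t_j]$, where $t_j=m(k_1+\dots+k_j)$.

Fix a block, and write $I$, $k$ and $t$ for $I_j$, $k_j$ and $t_j$. For $i\in I$ let $p_i=\zeta_i(A_k)$. By (1) we can split the transitions as in [20], with regeneration restricted to short states:
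$$P_i^t(x,\cdot)=b\,\zeta_i(\cdot\cap A_k)+(1-bp_i)\,R_i(x,\cdot),$$
where $R_i$ is a Markov kernel. With products of kernels taken in time order, set
$$\mu_x=\delta_x\prod_{i\in I}P_i^t,\qquad\tilde\mu_x=\delta_x\prod_{i\in I}R_i,\qquad q_I=\prod_{i\in I}(1-bp_i).$$
If $\sigma$ is a signed measure of total mass zero, then $\sigma P_i^t=(1-bp_i)\,\sigma R_i$. Hence
$$\mu_x-\mu_o=q_I\,(\tilde\mu_x-\tilde\mu_o). \tag{2}$$
The factor $q_I$ is cheap to simulate, and all the expensive work lies in $\tilde\mu$.

**Lemma 5.** *Uniformly in $x$, a flip of a $q_I$-coin costs at most $Ck$, a draw from $\mu_x$ costs at most $Ck^2$, and a draw from $\tilde\mu_x$ costs at most $Ck^32^{\gamma k}$.*

*Proof.* By Proposition 4, a draw from $\zeta_i$ costs at most $C$, and a draw from $P_i^t(x,\cdot)$ or $\mu_x$ costs at most $Ck^2$. This gives the first two claims.

To sample $R_i(x,\cdot)$, propose $z\sim P_i^t(x,\cdot)$. If $z\in A_k$, reject it with probability
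$$b\,\zeta_i(\{z\})/P_i^t(x,\{z\})\le1/2,$$
and in that case start again. Coins with probabilities $\zeta_i(\{z\})$ and $P_i^t(x,\{z\})$ are obtained by drawing from these laws and comparing the result with $z$. By Lemma 3(d) and (c), the rejection coin needs at most $228/P_i^t(x,\{z\})$ such draws on average.

Averaging over $z$ gives at most $228|A_k|$ draws per proposal. Each proposal is accepted with probability $1-bp_i\ge1/2$, and $\tilde\mu_x$ requires $k$ such steps. ∎

### 2.3 Removing the truncation error

For block $j$, put $h=\beta_{t_j,\bar T}$. Then
$$\mu_x(h)=\frac{\beta_{t_{j-1},\bar T}(x)}{\beta_{t_{j-1},t_j}(x)}. \tag{3}$$
This is the weight that a state $x$ at time $t_{j-1}$ is missing if observations after $t_j$ are ignored. We construct a coin whose probability is proportional to it.

For a probability measure $\lambda$, define
$$\varrho(\lambda)=\frac{\lambda(h)}{2\kappa\,\mu_o(h)}\in\Big[\frac1{2\kappa^2},\frac12\Big],\qquad w(x)=\varrho(\mu_x)+\frac{\varrho(\tilde\mu_x)}{2\kappa^2}-\frac{\varrho(\tilde\mu_o)}{2\kappa^2}.$$
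The first two terms of $w(x)$ sum to at most $3/4$, and $w(x)\ge1/(4\kappa^2)$. By Lemma 3(a) and (b), a $w(x)$-coin therefore needs on average at most $C$ flips of the three $\varrho$-coins.

> **Algorithm 2: $\mathrm{Test}(j,x)$**
>
> 1. If $j=r$, return 1.
> 2. With $q=q_{I_j}$, flip a coin of probability $4\kappa^3q/(1+4\kappa^3q)$, using Lemma 3(d). If it shows 0, return 1.
> 3. Otherwise return a flip of a $w(x)$-coin. Obtain each $\varrho(\lambda)$-coin by applying Lemma 3(c) to labels generated as follows.
>    - (i) Run the window sampler on block $j+1$, with initial law $\nu=(\delta_1\otimes\lambda+2\kappa\,\delta_0\otimes\mu_o)/(1+2\kappa)$. Let $(e,z)$ be the label and initial state it returns.
>    - (ii) If $\mathrm{Test}(j+1,z)=1$, output the label $e$. Otherwise go back to (i).

> **Algorithm 3: Exact smoother**
>
> 1. Choose the blocks by Algorithm 1.
> 2. For $j=1,\dots,r-1$:
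>    - (i) Starting from $x_{t_{j-1}}$, run the window sampler on blocks $j$ and $j+1$ together.
>    - (ii) If $\mathrm{Test}(j+1,x_{t_j})=1$, keep the part of the path in block $j$. Otherwise go back to (i).
> 3. Starting from $x_{t_{r-1}}$, run the window sampler on block $r$. Return $x_{1:T}$.

### 2.4 Validity and cost

**Proposition 6.** *For any choice of blocks, $\mathrm{Test}(j,x)$ terminates almost surely. Its success probability is at least $1/(2\kappa^2)$ and, as a function of $x$, is proportional to (3).*

*Proof.* We use backward induction on $j$. For $j=r$ the ratio (3) equals 1.

Let $j<r$. In step 3(i), the pair $(e,z)$ has law proportional to $\nu(\mathrm de,\mathrm dz)\,\beta_{t_j,t_{j+1}}(z)$. By the induction hypothesis, step 3(ii) accepts after at most $2\kappa^2$ attempts on average, and the accepted pair has law proportional to $\nu(\mathrm de,\mathrm dz)\,h(z)$. The odds of $e=1$ are thus $\varrho(\lambda)\le1/2$, as Lemma 3(c) requires.

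Let $R=\mu_x(h)/\mu_o(h)\ge1/\kappa$. By (2),
$$4\kappa^3q\,w(x)=2\kappa^2qR+(R-1).$$
The success probability is therefore
$$\frac{1+4\kappa^3q\,w(x)}{1+4\kappa^3q}=R\cdot\frac{1+2\kappa^2q}{1+4\kappa^3q}.$$
The last factor does not depend on $x$ and is at least $1/(2\kappa)$. ∎

**Theorem 7.** *Under Assumptions 1 and 2, and for any length function $\ell$, the output of Algorithm 3 has law exactly $\pi$. Its cost is at most*
$$C\sum_{t=1}^T\mathbb E_\pi\big[\min\{\ell(X_t),T\}\big].$$
*In particular, the cost is at most $CT\min\{T,\log K\}$ on a space with $K\ge2$ points. On a countable space it is $O(T)$ whenever $\mathbb E_\pi[\ell(X_t)]$ is uniformly bounded.*

To see exactness, condition on the blocks. In step 2(i), the part of the path in block $j$ has law proportional to
$$\beta_{t_j,t_{j+1}}(x_{t_j})\prod_{u=t_{j-1}+1}^{t_j}Q_u(x_{u-1},\mathrm dx_u).$$
By Proposition 6, step 2(ii) replaces the first factor by $\beta_{t_j,\bar T}(x_{t_j})$. The result is the conditional law of block $j$ under $\pi$, given the earlier blocks. Step 3 samples the conditional law of the last block directly. The cost bound is proved in the next section.

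## 3 Analysis

### 3.1 Expected cost

Condition on the blocks, and let $c_j$ be $k_j^2$ plus the supremum over $x$ of the cost of $\mathrm{Test}(j,x)$. By Propositions 4 and 6, the cost of Algorithm 3 is at most $Cn+C\,\mathbb E\sum_jc_j$.

Step 2 of $\mathrm{Test}(j,x)$ costs at most $Ck_j$. Step 3 is reached with probability at most $4\kappa^3q_{I_j}$. It then runs (i) and (ii) at most $C$ times on average. Each run of (i) makes on average at most $Ck_{j+1}^2$ calls and draws from $\nu$, and Lemma 5 bounds the cost of each draw. Hence, with $c_{r+1}=0$,
$$c_j\le C_1k_j^2+B_{I_j}c_{j+1},\qquad B_I:=C_1\,q_I\,|I|^3\,2^{\gamma|I|}, \tag{4}$$
where $C_1\le C$ does not depend on $k_0$. Unrolling (4) gives
$$\sum_jc_j\le C_1\sum_jk_j^2\big(1+B_{I_{j-1}}+B_{I_{j-1}}B_{I_{j-2}}+\cdots\big). \tag{5}$$

A misleading pilot can select a block with a large $B_I$, so we average over the pilot. For a fixed dyadic interval $I$ of size $k$, the number $q_I$ is deterministic. Markov's inequality, applied to $(1+b)^{\#\{i\in I:Z_i\in A_k\}}$, gives
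$$q_I\,\mathbb P(I\text{ is good})\le(1+b)^{-k/2}\prod_{i\in I}(1-bp_i)(1+bp_i)\le2^{-bk/2}=2^{-2\gamma k}.$$
Thus $\mathbb E[B_I\mathbf 1\{I\text{ is good}\}]\le C_1k^32^{-\gamma k}$. We now fix $k_0$, of order $\gamma^{-1}\log(C_1/\gamma)$, so that
$$\sum_{k\ge k_0}C_1k^32^{-\gamma k}\le\frac12. \tag{6}$$

Call a dyadic interval *terminal* if it has size $k_0$, or if it is larger and has a bad half. Every block is terminal, and every block is good when $r\ge2$. We may therefore bound (5) by summing over all terminal intervals $I$, and over all chains of adjacent good dyadic intervals of size at least $k_0$ that end immediately to the left of $I$.

Disjoint intervals use independent pilot variables. At most one dyadic interval of each size has a given right endpoint. By (6), chains of $p$ intervals thus contribute a factor of at most $2^{-p}$ in expectation. It follows that
$$\mathbb E\sum_jc_j\le2C_1\,\mathbb E\sum_{I\text{ terminal}}|I|^2\le2C_1\Big(k_0n+4\,\mathbb E\sum_{I\text{ bad}}|I|^2\Big).$$

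A bad interval of size $k$ satisfies $k^2\le2k\,\#\{i\in I:\ell(Z_i)>\gamma k\}$. Summing a geometric series over dyadic $k\le n$, we obtain
$$\sum_{I\text{ bad}}|I|^2\le4\sum_{i=1}^n\min\{\ell(Z_i)/\gamma,\,n\}.$$

By (1) with $t=\bar T$, the law of $X_{im}$ under $\pi$ is at least $2b\,\zeta_i$. Also $n\le CT$, and the appended states have length 1. The cost is therefore at most
$$CT+C\sum_{i:\,im\le T}\mathbb E_\pi\big[\min\{\ell(X_{im}),T\}\big].$$
Since $\ell\ge1$, this proves Theorem 7. ∎

### 3.2 A lower bound for all unbiased smoothers

Unbiased estimation is a weaker task than exact sampling, because an estimator may combine paths with signed weights. Under a moment bound, this freedom does not reduce the order of the cost.

**Theorem 8.** *For every $\eta>0$ and $D\ge1$ there is $c>0$ with the following property. Let $T\ge1$ and let $\mathsf X$ have $K\in[2,\infty]$ points. There exist weights $G_t>0$ and a function $\varphi:\mathsf X\to\{-1,1\}$ such that the following holds.*

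*Suppose that, for all dynamics satisfying Assumptions 1 and 2 with $\kappa=4$ and $m=1$, an algorithm returns $H_1,\dots,H_T$ with*
$$\mathbb E[H_t]=\mathbb E_\pi[\varphi(X_t)],\qquad\mathbb E|H_t|^{2+\eta}\le D^{2+\eta}\qquad(1\le t\le T).$$
*Then its cost on one of these models is at least $c\,T\min\{T,\log K\}$.*

An exact sampler satisfies the hypothesis with $H_t=\varphi(X_t)$ and $D=1$. Algorithm 3 thus has optimal worst-case order in both $T$ and $K$.

The proof is in Appendix A.3. It constructs blocks of length $L\asymp\min\{T,\log K\}$ in which the first state has the same tiny influence $\alpha$ on each later weight. The influence travels through randomly relabelled states. The smoothing mean moves by order $L\alpha$, while each call carries information of order $\alpha^2$ only. An unbiased method must therefore make of order $L^2$ calls in every block.

### 3.3 On the optimality of coupled PIMH

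Let Assumption 1 hold with $G_t>0$. Run coupled PIMH with the bootstrap filter, multinomial resampling and $N=T$ particles. We check that it falls under Theorem 8.

Let $W$ be the likelihood estimator divided by its mean. It is a telescoping product of $T$ factors. The $t$-th factor is $N^{-1}\sum_i(G_t\beta_{t,T})(X_t^i)$ divided by its conditional mean given the past. Conditionally, this is an average of $N$ i.i.d. variables with mean one and values in $[0,\kappa^2]$. Hence $\mathbb E W^3\le(1+C/N)^T\le e^C$; see [6] for bounds of this type.

By [18, Proposition 8], given an initial value $w$ of $W$, the meeting time $\tau$ is geometric with parameter $\mathbb E[1\wedge W/w]$. By the Paley–Zygmund inequality this parameter is at least $c_\kappa/(1+w)$, for some $c_\kappa>0$. So $\mathbb E\tau^3$ is bounded uniformly in $T$.

The unbiased estimators $H_{0:0}$ of [18] for the $T$ functions $\varphi(x_t)$ are bounded by $2\tau$. Together they use $(\tau+1)T^2$ calls. Coupled PIMH therefore meets the hypothesis of Theorem 8 at cost $O(T^2)$, and this is the optimal worst-case order when $\log K\ge T$.

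## 4 Discussion

For mixing models accessed through a simulator, the worst-case cost of unbiased smoothing is governed by the description length of the states. For example, take a chain on $\{0,1\}^d$ satisfying the sufficient condition of Section 1.2 with $g$ fixed and $m=O(\log d)$. Algorithm 3 samples its smoothing distribution exactly at cost $T\,\mathrm{poly}(d)$, although there are $2^d$ states and no transition probability is known.

Three limitations should be noted. First, Assumptions 1 and 2 are uniform in the state and require valid values of $\kappa$ and $m$. They do not cover the unbounded examples of [18] as they stand. Second, the constants are large and have not been optimized, and we make no claim about performance at moderate $T$. Third, the lower bound uses dynamics that vary with time. The optimal dependence on $K$ for a single time-homogeneous kernel remains open.

## A Appendix

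### A.1 Proof of Lemma 3

(a) Flipping one of the two coins at random gives a $(p+p')/2$-coin. Apply Huber's theorem with $c=2$.

(b) Apply (a) to $1-p$ and $p'$, and take the complement.

(c) Here $p\le1/3$, so a $2p$-coin takes at most 57 flips on average. Draw $k\ge1$ with probability $2^{-k}$ and return the product of $k$ flips of a $2p$-coin. The success probability is $\sum_{k\ge1}p^k=p/(1-p)$.

(d) In each round, flip the first coin with probability $c/(1+c)$ and the second otherwise. Stop at the first success, and report whether it came from the first coin. ∎

### A.2 Proof of Proposition 4

We use a branching process tuned by a pilot particle filter, an idea that appears in [3]. Our correction step makes the output exact for every outcome of the pilot.

In this subsection put $n=t-s+1$ and renumber the steps $1,\dots,n$. Generation 0 is a single root and $Q_1=\nu$. Assumption 1 still holds. An *attempt* at step $u$ makes one call and keeps the resulting state with probability $G_u$. At step 1 it draws from $\nu$ and always keeps the result. Let $Z=\beta_{0,n}$, $N=\kappa n$ and $M=4\kappa^3n$.

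> **Algorithm 4: Window sampler**
>
> Repeat the following trial independently until it returns a path.
>
> 1. For $u=1,\dots,n$, make attempts from uniformly chosen pilot particles of generation $u-1$ until $N$ states are kept, as in [16]. These form generation $u$. Let $r_u$ be the number of attempts divided by $N$.
> 2. Grow a new tree. The root makes $\mathrm{Poisson}(Mr_1)$ attempts. Each individual of generation $u-1\ge1$ makes $\mathrm{Poisson}(r_u)$ attempts. The kept states are its children. Mark each individual of generation $n$ with probability $1/M$.
> 3. If exactly one individual is marked, let $x=x_{1:n}$ be its ancestral line. Return $x$ with probability $\exp\{\Lambda(x)-\bar\Lambda\}$, where $\Lambda$ and $\bar\Lambda$ are defined below.

Condition on the pilot. Call an individual *fertile* if it is marked or has a marked descendant. Let $\psi_u(x)$ be the probability that an individual at $x$ in generation $u$ is fertile, so that $\psi_n=1/M$. For $1\le u<n$, its number of fertile children is Poisson with mean
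$$\lambda_u(x)=r_{u+1}\,Q_{u+1}\psi_{u+1}(x),\qquad\text{and}\qquad\psi_u=1-e^{-\lambda_u}.$$
Let $\lambda_0$ be the corresponding mean for the root, and put
$$\Lambda(x)=\sum_{u=1}^{n-1}\lambda_u(x_u),\qquad\bar\Lambda=4\kappa^2\sum_{u=1}^{n-1}\lambda_u(o).$$

**Step 1: $\Lambda(x)\le\bar\Lambda/2$ for every pilot.** We use survival estimates of the classical type in [1]. Fix $1\le u<n$ and a state $x$. For $v>u$ define
$$a_v=r_{u+1}\cdots r_v\,\beta_{u,v}(x),\qquad\eta_v=\frac{Q_{u,v}(x,\cdot)}{\beta_{u,v}(x)},\qquad S(x)=\frac M{a_n}+\sum_{u<v<n}\frac1{a_v}.$$
We claim that
$$\frac1{\kappa S(x)}\le\lambda_u(x)\le\frac2{S(x)}. \tag{7}$$

Let $F_v=a_v\eta_v(\psi_v)$. Then $F_{u+1}=\lambda_u(x)$, $F_n=a_n/M$ and $a_v\eta_v(\lambda_v)=F_{v+1}$. Jensen's inequality gives $F_v\le a_v(1-e^{-F_{v+1}/a_v})$. Since $(1-e^{-y})^{-1}\ge y^{-1}+\frac12$, we get
$$1/F_v\ge1/F_{v+1}+1/(2a_v).$$
Summing over $u<v<n$ proves the upper bound in (7).

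For the lower bound, let $e_v$ and $d_v$ be the first and second moments of the number of marks at or below an individual of generation $v$, as functions of its state. Then
$$d_n=1/M,\qquad d_v=e_v^2+r_{v+1}Q_{v+1}d_{v+1},\qquad a_v\eta_v(e_v)=F_n.$$
Since $e_v\propto\beta_{v,n}$, we have $e_v\le\kappa\,\eta_v(e_v)$. Therefore
$$a_{u+1}\eta_{u+1}(d_{u+1})=F_n+\sum_{u<v<n}a_v\eta_v(e_v^2)\le\kappa F_n^2S(x).$$
Now $e_{u+1}^2\le\psi_{u+1}d_{u+1}$, so Cauchy–Schwarz gives $F_n^2\le\lambda_u(x)\cdot\kappa F_n^2S(x)$. This proves (7).

Assumption 1 gives $S(o)\le\kappa S(x)$. Hence $\lambda_u(x)\le2\kappa^2\lambda_u(o)$, and Step 1 follows.

**Step 2: the acceptance coin.** To draw a $\mathrm{Poisson}(\Lambda(x))$ variable, grow fresh subtrees from $x_1,\dots,x_{n-1}$ and count their fertile children. Doing the same $4\kappa^2$ times from $o$ gives a $\mathrm{Poisson}(\bar\Lambda)$ variable.

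Draw pairs $(V,\bar V)$ of such variables until $V+\bar V>0$, and report a success with probability $V/(V+\bar V)$. This coin has odds $\Lambda(x)/\bar\Lambda\le1/2$. Lemma 3(c) converts it into a $\Lambda(x)/\bar\Lambda$-coin.

Now draw $J\sim\mathrm{Poisson}(\bar\Lambda)$, and accept if $J$ flips of the latter coin all succeed, as in [5]. The acceptance probability is $e^{\Lambda(x)-\bar\Lambda}$.

If we stop at the first failure, we use at most $2(1-e^{-\bar\Lambda})$ flips on average. Each flip needs on average at most $114/(1-e^{-\bar\Lambda})$ pairs. The expected number of Poisson variables is thus bounded by an absolute constant.

**Step 3: exactness.** The fertile children of an individual form a Poisson process. Exactly one mark occurs precisely when the root and each successive fertile individual before generation $n$ have exactly one fertile child. Given the pilot, the probability that this happens with ancestral line in $\mathrm dx$ is
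$$r_1\cdots r_n\,e^{-\lambda_0-\Lambda(x)}\prod_{u=1}^nQ_u(x_{u-1},\mathrm dx_u).$$
After the acceptance coin, this becomes $We^{-\lambda_0-\bar\Lambda}$ times the target law, where $W=r_1\cdots r_nZ$. The output is therefore exact.

**Step 4: moments of the pilot.** We claim that
$$\mathbb E[r_{u+1}\cdots r_v]\,\sup\beta_{u,v}\le e\kappa,\qquad\mathbb E[r_1\cdots r_v]\,\beta_{0,v}\le e,\qquad\mathbb E[1/W]\le e. \tag{8}$$

Let $\hat\eta_i$ be the empirical measure of pilot generation $i$, and let $p=\hat\eta_{i-1}(\beta_{i-1,i})$. Given the past, the kept states are i.i.d. with law $\hat\eta_{i-1}Q_i/p$. They are independent of the negative binomial variable $Nr_i$. This variable satisfies $\mathbb E r_i=1/p$ and $\mathbb E[(N-1)/(Nr_i-1)]=p$, so $\mathbb E[1/r_i]\le pN/(N-1)$.

If $\bar Y$ is the average of $N$ i.i.d. variables in $[a,\kappa a]$ with mean $y$, then
$$\mathbb E\frac1{\bar Y}=\frac1y+\mathbb E\frac{(\bar Y-y)^2}{y^2\bar Y}\le\frac{1+\kappa/N}y.$$
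Consequently,
$$\mathbb E\Big[\frac{r_i}{\hat\eta_i(\beta_{i,v})}\,\Big|\,\text{past}\Big]\le\frac{1+\kappa/N}{\hat\eta_{i-1}(\beta_{i-1,v})},\qquad\mathbb E\Big[\frac{\hat\eta_i(\beta_{i,n})}{r_i}\,\Big|\,\text{past}\Big]\le\frac N{N-1}\,\hat\eta_{i-1}(\beta_{i-1,n}).$$
Both constants are at most $1+1/n$. Iterating, and using $\sup\beta_{u,v}\le\kappa\,\hat\eta_u(\beta_{u,v})$, proves (8).

**Step 5: cost.** Given the pilot, $W$ is the mean number of marks, so $\lambda_0\le W$. Similarly, $\lambda_u\le r_{u+1}\cdots r_n\,\beta_{u,n}/M$, so (8) gives $\mathbb E\bar\Lambda\le e$. By Jensen's inequality, a trial succeeds with probability at least
$$\exp\{\mathbb E\log W-\mathbb EW-\mathbb E\bar\Lambda\}\ge e^{-1-2e}.$$

The pilot makes at most $\kappa Nn$ attempts on average. Since $\beta_{u,v-1}\le\kappa\beta_{u,v}$, the bounds (8) show that the main tree makes at most $e\kappa Mn$ attempts on average.

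Given the pilot, a subtree from any state in generation $u$ makes on average at most $\kappa\sum_{v>u}r_{u+1}\cdots r_v\sup\beta_{u,v}$ attempts. By (8), this bound has mean at most $e\kappa^2n$. Step 2 grows $O(\kappa^2n)$ subtrees on average, whatever the pilot. A trial therefore costs $O(\kappa^4n^2)$, and so does Algorithm 4. ∎

### A.3 Proof of Theorem 8

Put $p=2+\eta$ and $p'=p/(p-1)<2$, and fix $a\in(1/2,1/p')$. Constants $C_\eta$ depend only on $\eta$. We may assume that the algorithm has finite cost on every model considered.

**Step 1: a perturbation inequality.** This is a finite-perturbation form of the sequential Cramér–Rao argument [23]. Consider two laws $\mathbb P_0$ and $\mathbb P_1$ for a run of the algorithm. They share some hidden random parameters and differ only at certain *relevant* calls.

The answer to the $i$-th relevant call contains a sign $v_i$. Condition on the parameters, the past and the rest of the answer. Then $v_i$ has mean 0 under $\mathbb P_0$ and mean $\varepsilon_i$ under $\mathbb P_1$. Here $\varepsilon_i$ depends only on the parameters and the past, $|\varepsilon_i|\le\theta\le1/2$, and $M=\theta^{-2}$ is an integer.

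Let $N$ be the number of relevant calls, and put $n=\mathbb E_0N$ and $Y=\sum_{i\le N\wedge M}\varepsilon_iv_i$. Let $\mathcal F$ be generated by all that the algorithm sees, including its own randomness, until it stops or requests relevant call number $M+1$. We claim that if its output $H$ has $L^p$ norm at most $D$ under both laws, then
$$|\mathbb E_1H-\mathbb E_0H|\le D\,\big\|\mathbb E_0[Y\mid\mathcal F]\big\|_2+C_\eta D\,(\theta^2n)^a. \tag{9}$$
All norms in what follows are under $\mathbb P_0$.

We may assume $\theta^2n\le1$, since the left side is at most $2D$. The likelihood ratio of the truncated run, with the parameters included, is $\Lambda=\prod_{i\le N\wedge M}(1+\varepsilon_iv_i)$. The variable $H'=H\mathbf 1\{N\le M\}$ is $\mathcal F$-measurable, and
$$\mathbb E_1H-\mathbb E_0H=\mathbb E_0[H'Y]+\mathbb E_0[H'(\Lambda-1-Y)]+\mathbb E_1[H;N>M]-\mathbb E_0[H;N>M].$$
Cauchy–Schwarz bounds the first term by the first term of (9).

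By the Azuma–Hoeffding inequality, $Y$ is sub-Gaussian with parameter 1. Since $\Lambda\le e^Y$, every moment of $Y$ and of $\Lambda$ is bounded independently of $\theta$ and of the algorithm. Moreover,
$$\Lambda\ge1+\log\Lambda\ge1+Y-\theta^2N.$$
The variable $\Lambda-1-Y$ has mean zero, so its $L^1$ norm is at most $2\theta^2n$. Interpolating between $L^1$ and $L^s$, with $s$ large, bounds its $L^{p'}$ norm by $C_\eta(\theta^2n)^a$. Hölder's inequality then bounds the second term.

Finally, $\mathbb P_0(N>M)\le\theta^2n$, and hence $\mathbb P_1(N>M)\le\|\Lambda\|_s(\theta^2n)^{1-1/s}$. Hölder's inequality bounds the last two terms by $C_\eta D(\theta^2n)^a$ when $s$ is large. This proves (9).

**Step 2: the models.** Fix an integer $\lambda\ge2/(2a-1)$, and put
$$L=\min\Big\{T,\Big\lfloor\frac{\log_2K}{13\lambda}\Big\rfloor\Big\},\qquad\theta=2^{-\lambda L},\qquad M=\theta^{-2},\qquad J=M^6.$$
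Suppose for now that $L\ge L_0$, a large constant depending on $\eta$ and $D$. Since $2J\le K$, we can use states $(v,z)\in\{-1,1\}\times\{1,\dots,J\}$. Any other point of $\mathsf X$ behaves like one fixed such state and is never visited. Set $G_t(v,z)=(2+v)/4$.

A *colouring* is a map from $\{1,\dots,J\}$ to $\{-1,1\}$ that takes each value $J/2$ times. Fix a colouring $\chi_1$, known to the algorithm, and let $\varphi(v,z)=\chi_1(z)$. Cut time into $\lfloor T/L\rfloor$ blocks of length $L$. For each block, draw independent uniform colourings $\chi_2,\dots,\chi_L$. These are the hidden parameters.

At the first position of a block, and at leftover times, the new state is uniform. At position $j\ge2$, the transition from $(v,z)$ to $(v',z')$ has probability
$$\frac1{2J}\Big(1+\tfrac12\chi_{j-1}(z)\chi_j(z')\Big)\Big(1+\theta_j\chi_{j-1}(z)\,v'\Big).$$
Under $\mathbb P_0$, all $\theta_j$ vanish. Under $\mathbb P_1$, one chosen block has $\theta_j=\theta2^{j-L}$. The relevant calls are those at positions $j\ge2$ of that block.

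Transition probabilities from two states differ by a factor of at most $3(1+\theta)/(1-\theta)\le4$, and $G_t\ge1/4$. Both assumptions therefore hold with $\kappa=4$ and $m=1$. Put
$$\alpha=\theta\,2^{2-L}=\theta_j\,2^{2-j}.$$

**Step 3: the smoothing mean moves.** Blocks are independent under $\pi$. Under the prior dynamics, the colours $U_j=\chi_j(z_j)$ in the chosen block satisfy $U_j=U_1\xi_2\cdots\xi_j$. Here $U_1$ is a fair sign and the $\xi_j$ are independent signs of mean $1/2$.

Let $H$ be the algorithm's estimator for the first time of this block. Then $\mathbb E_0H=0$. Integrating out the signs $v$ gives, for all colourings,
$$\mathbb E_1H=\frac{\mathbb E\big[U_1\prod_{j=2}^L(1+\theta_jU_{j-1}/2)\big]}{\mathbb E\big[\prod_{j=2}^L(1+\theta_jU_{j-1}/2)\big]}\ge\frac{(L-1)\alpha}4. \tag{10}$$
Indeed, every monomial in the $U_j$ has nonnegative mean. The terms of the numerator that are linear in the $\theta_j$ sum to $(L-1)\alpha/2$, and the denominator is at most $e^\theta\le2$.

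**Step 4: each call reveals little.** Suppose that the $i$-th relevant call is made at position $j_i$, from a state of colour $u_i$ under $\chi_{j_i-1}$. Then $\varepsilon_i=\theta_{j_i}u_i$. We show that
$$\big\|\mathbb E_0[Y\mid\mathcal F]\big\|_2\le\alpha\sqrt n+7\theta^3. \tag{11}$$

Under $\mathbb P_0$, we can reveal hidden colours only when they are needed and keep them in a table. A call at position $j$ from $(v,z)$ then proceeds as follows.

1. Look up $u=\chi_{j-1}(z)$, revealing it if necessary.
2. Set $u'=u\xi$, where $\xi$ is a fresh sign of mean $1/2$.
3. Draw $z'$ uniformly from $\chi_j^{-1}(u')$ and record its colour.
4. Draw a fair sign $v'$ and return $(v',z')$.

Given the history, the colourings are uniform among those consistent with the table. During the first $M$ calls the table has at most $2M$ entries. A newly revealed colour is thus within $2M/J$ of a fair sign in total variation. Given $u'$, the law of $z'$ is within $4M/J$ of the uniform law.

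Define an *ideal* simulator in which newly revealed colours are fair and $z'$ is exactly uniform. It records $u'$ as the colour of $z'$ unless a colour is already recorded. The two truncated runs, colours included, can be coupled to agree except with probability $\delta=6M^2/J$.

In the ideal run, the answers are independent of the fair colours and of the signs $\xi$. Given $\mathcal F$, the colours therefore form a broadcast process on a forest [10]. Trace $u_i$ back through the table. If the trace ends at a fair colour, the conditional mean of $u_i$ is 0. Otherwise it ends at a known value of $\chi_1$ after $j_i-2$ independent signs, and the conditional mean is $\pm2^{2-j_i}$.

Call this conditional mean $c_i$. It is a function of what the algorithm has seen before the $i$-th answer, so the same function defines $c_i$ in the real run. Put
$$\tilde Y=\sum_{i\le N\wedge M}\theta_{j_i}c_iv_i.$$
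This variable is $\mathcal F$-measurable. It is a stopped martingale with increments bounded by $\alpha$, so $\mathbb E_0\tilde Y^2\le\alpha^2n$.

Let $\Delta=\mathbb E_0[Y-\tilde Y\mid\mathcal F]$. We have $|Y-\tilde Y|\le2\theta M$, and $(Y-\tilde Y)\operatorname{sign}\Delta$ has mean zero in the ideal run. The coupling gives $\mathbb E_0|\Delta|\le4\theta M\delta$. Hence
$$\mathbb E_0\Delta^2\le8\theta^2M^2\delta=48\theta^6,$$
which proves (11).

**Step 5: conclusion.** Suppose that $n\le L^2$. Combine (9), (10) and (11), divide by $\alpha$, and use $\theta^2\le\theta^{2a-1}\le4^{-L}$. This gives
$$\frac{L-1}4\le D\sqrt n+C_\eta D\,L^22^{-L}.$$
For $L_0$ large enough it follows that $n\ge L^2/(64D^2)$. The same bound is trivial if $n>L^2$.

The law $\mathbb P_0$ does not depend on the chosen block. Summing over blocks, the expected number of calls under $\mathbb P_0$ is at least $TL/(128D^2)$. Some choice of colourings has at least this cost, which proves the theorem when $L\ge L_0$.

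If $L<L_0$, then $\min\{T,\log K\}$ is bounded in terms of $\eta$ and $D$, and a lower bound of order $T$ suffices. Use two states $\pm1$, with $G_t=1$ and $\varphi(v)=v$. Under $\mathbb P_0$, let the $X_t$ be independent fair signs. Under $\mathbb P_1$, give one chosen $X_t$ mean $\theta=1/2$. Then (9) yields
$$\tfrac12\le\tfrac12D\sqrt n+C_\eta D\,n^a,$$
where $n$ is the expected number of calls at time $t$ under $\mathbb P_0$. So $n$ is bounded below by a positive constant depending only on $\eta$ and $D$. Summing over $t$ completes the proof. ∎
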